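\documentclass[11pt,a4paper]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,natbib,algorithm,algpseudocode}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\T}{\mathsf{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\def\gA{\mathcal{A}}\def\gB{\mathcal{B}}\def\gD{\mathcal{D}}\def\gE{\mathcal{E}}
\def\gK{\mathcal{K}}\def\gN{\mathcal{N}}\def\gP{\mathcal{P}}\def\gV{\mathcal{V}}
\def\gW{\mathcal{W}}\def\gX{\mathcal{X}}\def\gZ{\mathcal{Z}}
\DeclareMathOperator{\diag}{diag}\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Poi}{Poi}\DeclareMathOperator{\tr}{tr}

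\title{\textbf{\Large Consistent Limited Anticipation for Stackelberg Congestion Games}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large Stackelberg congestion games (SCGs) can be attacked by limited anticipation: the leader differentiates through $T$ days of the travelers' imitative logit dynamic instead of through their equilibrium. One expects the resulting error to vanish as $T$ grows. We show that this is false. In a second-best tolling problem with two tolls and affine costs, the single-loop algorithm built on this idea is trapped, for every large $T$ and all sufficiently small step sizes, next to a point that is not Clarke stationary. We then determine exactly which ways of looking ahead are correct. Let the leader put arbitrary weights on future days. A sequence of increasingly far-sighted weightings is consistent in all SCGs if and only if its Kolmogorov distance to the mixtures of geometric discounting tends to zero. Sufficiency comes with an error bound and requires neither strict complementarity, nor unique route flows, nor a potential function. Necessity already holds for affine tolling problems. Finally, discounting gives a single-loop algorithm that stores no trajectory and has a stationarity guarantee.
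\end{abstract}

\section{Introduction}

A planner who sets tolls or capacities must foresee how travelers will reroute. The standard model of this task is the Stackelberg congestion game (SCG), a bilevel program whose lower level is a Wardrop equilibrium (WE). \citet{li2022} proposed to describe the travelers by the imitative logit dynamic (ILD) and to let the leader look only $T$ days ahead from their current state. Their single-loop mirror descent algorithm (SilMD) implements this \emph{limited anticipation}, and it performed well on networks with almost $10^5$ origin-destination (OD) pairs. They left its convergence and solution quality open. This paper addresses the question on which the approach depends: does a leader who looks far enough ahead come to rest only where a Stackelberg leader could?

\subsection{Challenges}

Existing positive answers assume that the followers' dynamic is a uniform contraction, or that its derivatives converge uniformly. ILD has neither property. A route carrying a share $p_k$ of its demand needs about $1/p_k$ days to respond to a small change in cost. For any horizon $T$, routes with shares of order $1/T$ are therefore observed in the middle of their adjustment.

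Such routes appear near the kinks of the leader's objective, where routes enter or leave the equilibrium. The kinks have measure zero, but descent methods are often attracted to them. Hence an almost-everywhere statement about gradients does not tell us where the algorithm stops.

\subsection{Motivation}

At a kink, the equilibrium has one sensitivity for each choice of which marginal routes are open. A forecast is harmless if it is an average of these sensitivities, because it then yields a generalized gradient. So we ask when a partly completed adjustment can be read as a \emph{complete} adjustment on a \emph{random set of routes}. The answer depends on how the leader weighs the future, and a longer horizon cannot make up for the wrong weights.

\subsection{Main contributions}

First, we prove that a fixed horizon is inconsistent (Theorem~\ref{thm:trap}). In one tolling problem, SilMD with any large $T$ and small steps ends within $O(1/T)$ of a nonstationary point. It does so from a set of initial tolls that has nonempty interior and does not depend on $T$.

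Second, and this is the main result, we characterize all consistent ways of looking ahead (Theorem~\ref{thm:main}). They are, asymptotically, the mixtures of geometric discounting. For these rules we bound the error in the anticipated gradient. For every other sequence of far-sighted rules we construct a tolling problem that traps the leader.

Third, we use the characterization to repair SilMD (Theorem~\ref{thm:alg}). The new iteration takes one forward step and one adjoint step, whatever the effective horizon.

\subsection{Organization}

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:form} sets up the model. Section~\ref{sec:trap} gives the counterexample, Section~\ref{sec:char} the characterization, and Section~\ref{sec:alg} the algorithm. Section~\ref{sec:conc} concludes. The longer proofs are in the appendices.

\subsection{Notation}

We write $\|\cdot\|$ for Euclidean and spectral norms, $\gN_\gZ(z)$ for the normal cone of a convex set $\gZ$, and $\partial$ for the Clarke subdifferential. For a square matrix $M$ and an index set $S$, $M_S^{-1}$ is the inverse of the principal submatrix on $S$, padded with zeros. The letter $C$ denotes constants that may change from line to line.

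\section{Related Work}\label{sec:related}

\subsection{Truncated unrolling}

The closest result is that of \citet{li2023}. They bound the optimality gap of the $T$-step look-ahead game by a quantity exponentially small in $T$. Their bound assumes a twice differentiable, contractive follower update and a strongly convex leader objective. For unconstrained, strongly convex lower levels, the bias of truncated unrolling also decays exponentially \citep{shaban,ji}. \citet{arbel} show that rest points of warm-started unrolling become stationary as $T\to\infty$ if the unrolled derivatives converge uniformly. \citet{bpv} treat nonsmooth contractions, and observe that the limiting Jacobians can form a larger set than implicit differentiation gives. None of these results covers ILD near a kink. We know of no earlier necessary and sufficient condition on the horizon.

\subsection{Local methods for SCGs}

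Classical sensitivity analysis assumes strict complementarity \citep{tobin}. \citet{masiha} avoid that assumption with a zeroth-order method that repeatedly solves for the equilibrium. Another approach is to smooth the lower level \citep{fjq,goyal}. Single-loop adjoint methods are studied by \citet{dagreou} and \citet{suonpera}. Our algorithm has their structure, and its analysis at a fixed discount factor follows standard lines.

\subsection{Determinantal identities and discounting}

We use three known ideas. Geometric or exponential averaging of a linear iteration produces a ridge-type resolvent \citep{neu,jolakoski}. Least-squares solutions and such resolvents are determinantal averages of solutions on subsets \citep{bental,mutny,fanuel}; Lemma~\ref{lm:det} adapts this identity to routes and asymmetric costs. The inequalities in our necessity proof are those of Hausdorff's moment theorem \citep[Section VII.3]{feller}, and are related to the description of Stieltjes transforms by \citet{widder}. What we add there is that the violation of any one of them can be turned into a trap in a tolling problem. Mixtures of geometric discounting are familiar in economics for other reasons \citep{weitzman}.

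\section{Problem Formulation}\label{sec:form}

A network has links $\gA$ and OD pairs $\gW$. Pair $w$ has demand $d_w>0$ and a given finite set of routes $\gK_w$. Let $\gK$ be the disjoint union of these sets, $\Lambda$ the link-route incidence matrix with columns $\Lambda_k$, and $\Sigma$ the OD-route incidence matrix. For $S\subseteq\gK$, put
\[
\gV_S=\operatorname{span}\{\Lambda_k-\Lambda_{k'}: k,k'\in S\cap\gK_w,\ w\in\gW\}.
\]

\subsection{Lower level: equilibrium and learning}

A strategy is a vector $p\in\gP=\{p\ge0:\Sigma p=\one\}$. It induces route flows $f_k=d_wp_k$ for $k\in\gK_w$, and link flows $x(p)=\Lambda f$. Let $\gX=x(\gP)$. Under the leader's decision $z\in\gZ\subseteq\R^n$, link costs are $u(x;z)$ and route costs are $c_k=\langle\Lambda_k,u\rangle$. A WE is a strategy that uses only minimum-cost routes. One day of ILD is the map
\[
h_k(p;z)=\frac{p_ke^{-rc_k}}{\sum_{k'\in\gK_w}p_{k'}e^{-rc_{k'}}},\qquad k\in\gK_w,
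\]
and $h^{(t)}$ is its $t$-fold iterate. The leader's cost is $l(x;z)$. Write $U=\partial u/\partial x$, $B=\partial u/\partial z$, and
\[
H(p)=\sum_{w}d_w\Big[\sum_{k\in\gK_w}p_k\Lambda_k\Lambda_k^\T-\Big(\sum_{k\in\gK_w}p_k\Lambda_k\Big)\Big(\sum_{k\in\gK_w}p_k\Lambda_k\Big)^{\T}\Big].
\]
The matrix $H(p)$ is positive semidefinite, with range in $\gV_\gK$. Let $\bar H=\max_p\|H(p)\|$.

\begin{assumption}\label{ass}
The set $\gZ$ is compact and convex. On a neighborhood of $\gX\times\gZ$, the functions $u$ and $l$ are twice continuously differentiable, $\|U\|\le L$, and $\langle v,Uv\rangle\ge\mu\|v\|^2$ for all $v\in\gV_\gK$, where $0<\mu\le L$. The rate $r>0$ satisfies $rL^2\bar H\le\mu$.
\end{assumption}

Every SCG below satisfies this assumption. The matrix $U$ need not be symmetric. By strong monotonicity, the WE link flow $x^*(z)$ is unique and Lipschitz near $\gZ$. WE strategies need not be unique, but ILD can approach only one of them. Fix an initial strategy $p^0>0$. Define $p(\theta)\in\gP$ by $p_k(\theta)\propto p_k^0e^{-\langle\Lambda_k,\theta\rangle}$ within each OD pair, and let $\gE$ be the closure of $\{p(\theta):\theta\in\R^{\gA}\}$. ILD sends $p(\theta)$ to $p(\theta+ru)$, so it stays in $\gE$ whatever the leader does. The next lemma is the familiar maximum-entropy property \citep{csiszar,li2024}.

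\begin{lemma}\label{lm:select}
For each $z$, the set $\gE$ contains exactly one WE, denoted $p^*(z)$. It is continuous in $z$. Its support contains the support of every strategy with link flow $x^*(z)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:form}. \end{proof}

\subsection{Upper level: stationarity}

The leader minimizes $l^*(z)=l(x^*(z);z)$ over $\gZ$. A point $\bar z$ is \emph{Clarke stationary} if $0\in\partial l^*(\bar z)+\gN_\gZ(\bar z)$. Every local minimizer has this property.

At $\bar z$, let $\gK^+=\supp p^*(\bar z)$ be the used routes and $\gK^=$ the minimum-cost routes. We call the routes in $\gK^=\setminus\gK^+$ \emph{idle}. For $S\subseteq\gK$ and any basis matrix $V$ of $\gV_S$, define
\[
J_S=V(V^\T UV)^{-1}V^\T,\qquad g_S=\nabla_zl-B^\T J_S^\T\nabla_xl,
\]
with $J_S=0$ if $\gV_S=\{0\}$. Then $\|J_S\|\le1/\mu$. The vector $g_S$ is the gradient given by sensitivity analysis when exactly the routes in $S$ are open. Evaluating at $(x^*(\bar z),\bar z)$, set
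\[
\gD(\bar z)=\conv\{g_S:\gK^+\subseteq S\subseteq\gK^=\}.
\]
We call $\bar z$ \emph{hull stationary} if $0\in\gD(\bar z)+\gN_\gZ(\bar z)$. For each route $k$, let $v_k=\Lambda_k-\Lambda_{k'}$, where $k'$ is a fixed used route of the same OD pair.

\begin{definition}\label{def:reg}
The point $\bar z$ is \emph{regular} if there is a set $\gB$ of idle routes such that (i) for every idle $k$, the vector $v_k$ is, modulo $\gV_{\gK^+}$, a nonnegative integer combination of $(v_b)_{b\in\gB}$, and (ii) the vectors $B^\T(I-UJ_{\gK^+})^\T v_b$, $b\in\gB$, are linearly independent.
\end{definition}

The vectors in (ii) are the gradients of the excess costs of the routes in $\gB$. Thus (ii) is a version of the linear independence condition of \citet{scheel}. Condition (i) allows several routes to share a detour, and one route to combine several detours. Points without idle routes are regular.

\begin{lemma}\label{lm:clarke}
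We have $\partial l^*(\bar z)\subseteq\gD(\bar z)$. If $\bar z$ is regular, then $g_S\in\partial l^*(\bar z)$ whenever $\gK^+\subseteq S\subseteq\gK^+\cup\gB$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:form}. \end{proof}

\subsection{Anticipation rules}

An \emph{anticipation rule} is a random horizon $N\in\{0,1,2,\dots\}$. The leader gives weight $\PP(N=t)$ to its cost on day $t$. With the travelers at equilibrium, the anticipated gradient is
\[
G_N(z)=\E\Big[\nabla_{z'}\,l\big(x(h^{(N)}(p^*(z);z'));z'\big)\big|_{z'=z}\Big].
\]
At a WE, unused routes stay unused and the used routes of each pair have equal costs. Differentiating ILD therefore gives $\delta x^{t+1}=\delta x^t-rH(U\delta x^t+B\delta z)$, with $\delta x^0=0$. It follows that
\begin{equation}\label{eq:G}
G_N=\nabla_zl-B^\T R_N^\T\nabla_xl,\qquad R_N=\sum_{t\ge0}\PP(N>t)\,r(I-rHU)^tH.
\end{equation}
A \emph{rest point} of $N$ is a point $z\in\gZ$ with $0\in G_N(z)+\gN_\gZ(z)$. Lemma~\ref{lm:tv} below shows that the series converges absolutely and, by dominated convergence in the expectation, that $G_N$ is continuous. Rest points thus exist by Brouwer's theorem.

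\section{Failure of a Fixed Horizon}\label{sec:trap}

With Euclidean steps for the leader, SilMD is the iteration
\begin{equation}\label{eq:silmd}
z^{i+1}=\operatorname{proj}_\gZ\Big(z^i-\rho_i\nabla_z\,l\big(x(h^{(T)}(p^i;z));z\big)\big|_{z=z^i}\Big),\qquad p^{i+1}=h^{(T)}(p^i;z^i).
\end{equation}
It seeks a rest point of the rule $N\equiv T$. By an \emph{affine tolling problem} we mean an SCG with the following features. Travel times are separable and affine with nonnegative coefficients, $z$ consists of tolls on selected links, and $l$ is the total travel time.

\begin{theorem}\label{thm:trap}
There are an affine tolling problem with two tolls, a regular interior point $\bar z$, and a set $\gZ_0\subseteq\gZ$ with nonempty interior such that the following hold.
\begin{itemize}
\item[(i)] $0\notin\gD(\bar z)$. In particular, a neighborhood of $\bar z$ contains no Clarke stationary point.
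\item[(ii)] For every $r$ allowed by Assumption~\ref{ass} and every sufficiently large $T$, there is $\bar\rho>0$ with this property. If $z^0\in\gZ_0$, $p^0$ is the WE at $z^0$, $0<\rho_i\le\bar\rho$ and $\sum_i\rho_i=\infty$, then the iterates \eqref{eq:silmd} satisfy
\[
\limsup_{i\to\infty}\|z^i-\bar z\|\le\frac{25}{rT}.
\]
\end{itemize}
\end{theorem}
\begin{proof} See Appendix~\ref{app:trap}. \end{proof}

The optimality gap of SilMD therefore does not vanish as $T\to\infty$, and the cause is not a local minimum. In the example, two lightly used routes interact. The second adjusts to a cost signal from the first, and on day $T$ it still reflects a signal that has largely faded. No average of equilibrium responses has this shape, so the leader sees a barrier that $l^*$ does not have.

\section{Characterization of Consistent Anticipation}\label{sec:char}

\begin{definition}
A rule $N$ is a \emph{discounting rule} if $\PP(N=t)=\int(1-\beta)\beta^t\,\nu(d\beta)$ for a probability measure $\nu$ on $[0,1)$. For any rule $N$, let
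\[
\Delta(N)=\inf_{N'\text{ discounting}}\ \sup_{t\ge0}\,|\PP(N>t)-\PP(N'>t)|.
\]
\end{definition}

We show that a small $\Delta$ is sufficient (Section~\ref{sec:suff}) and necessary (Section~\ref{sec:nec}), and then combine the two results.

\subsection{Sufficiency of discounting}\label{sec:suff}

For the geometric rule $\PP(N>t)=\beta^{t+1}$, the series in \eqref{eq:G} sums to
\[
R(\tau)=\tau(I+\tau HU)^{-1}H,\qquad\tau=\frac{r\beta}{1-\beta}.
\]
Call $S\subseteq\gK$ \emph{independent} if it meets every $\gK_w$ and $\dim\gV_S=|S|-|\gW|$. For such $S$, pick an anchor route $k_w\in S\cap\gK_w$ for each $w$. Let $V_S$ have the columns $\Lambda_k-\Lambda_{k_w}$ for the remaining $k\in S\cap\gK_w$, and put
\[
\omega_S(\tau)=\tau^{|S|-|\gW|}\,\det(V_S^\T UV_S)\,\frac{\prod_{k\in S}f_k}{\prod_wd_w}.
\]
An empty determinant equals one. By Assumption~\ref{ass}, all these determinants lie between two positive constants.

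\begin{lemma}\label{lm:det}
For every $p\in\gP$ and complex $\tau$, we have $\det(I+\tau HU)=\sum_S\omega_S(\tau)$, where the sum is over independent sets. If this number is nonzero, then
\[
R(\tau)=\frac{\sum_S\omega_S(\tau)J_S}{\sum_S\omega_S(\tau)}.
\]
\end{lemma}

For $\tau>0$, the discounted forecast is thus exactly the mean equilibrium response on a random set of routes. Complex values of $\tau$ give the next bound, which holds however slowly ILD converges.

\begin{lemma}\label{lm:tv}
Every eigenvalue $\lambda$ of $rHU$ satisfies $|\lambda|^2\le\operatorname{Re}\lambda$. Moreover, for all $p\in\gP$ and $z\in\gZ$,
\[
\sum_{t\ge0}\|r(I-rHU)^tH\|\le\frac{|\gA|}{\mu}\Big(1+\frac{8L}{\mu}\Big)^{|\gA|}.
\]
\end{lemma}

It remains to locate the random set. Let $\hat G(\tau;p,z)=\nabla_zl-B^\T R(\tau)^\T\nabla_xl$, with $H=H(p)$ and all derivatives taken at $(x(p),z)$.

\begin{lemma}\label{lm:conc}
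Fix $\bar z\in\gZ$. There is $C$ such that, for all $\tau>0$, all $z\in\gZ$ and all $p\in\gE$ near $p^*(\bar z)$,
\[
\dist\big(\hat G(\tau;p,z),\gD(\bar z)\big)\le C\Big(\min\{1,1/\tau\}+(1+\tau)\sum_{k\notin\gK^=}p_k+\|x(p)-x^*(\bar z)\|+\|z-\bar z\|\Big).
\]
If $\bar z$ is regular, $\gD(\bar z)$ may be replaced by $\partial l^*(\bar z)$.
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:suff}.

\begin{theorem}\label{thm:suff}
For every SCG and every $\bar z\in\gZ$, there is $C$ such that, for all rules $N$ and all $z\in\gZ$,
\[
\dist\big(G_N(z),\gD(\bar z)\big)\le C\big(\Delta(N)+\PP(N=0)+\|z-\bar z\|\big).
\]
If $\bar z$ is regular, $\gD(\bar z)$ may be replaced by $\partial l^*(\bar z)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lm:tv}, $G_N$ is bounded uniformly in $N$ and $z$. We may therefore take $z$ close to $\bar z$, so that $p^*(z)$ is close to $p^*(\bar z)$ and vanishes outside $\gK^=$. Let $\delta>\Delta(N)$, and choose a discounting rule $N'$ within distance $\delta$ of $N$, with mixing measure $\nu$. Equation~\eqref{eq:G} and Lemma~\ref{lm:tv} give $\|G_N-G_{N'}\|\le C\delta$.

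The vector $G_{N'}(z)$ is the $\nu$-average of $\hat G(r\beta/(1-\beta);p^*(z),z)$. By Lemma~\ref{lm:conc}, each of these vectors is within $C(1-\beta+\|z-\bar z\|)$ of the target set; for $\beta=0$ this is trivial. The target set is convex, and $\int(1-\beta)\,d\nu=\PP(N'=0)\le\PP(N=0)+\delta$. Let $\delta\downarrow\Delta(N)$.
\end{proof}

\subsection{Necessity of discounting}\label{sec:nec}

\begin{theorem}\label{thm:nec}
Suppose that $N_m\to\infty$ in probability and $\Delta(N_m)\not\to0$. Then there is an affine tolling problem with a regular interior point $\bar z$ such that $0\notin\gD(\bar z)$ and the following holds for every allowed $r$. Along a subsequence of $m$, there are full-dimensional parallelepipeds shrinking to $\bar z$ on whose boundaries $-G_{N_m}$ points strictly inward. Each of them contains a rest point of $N_m$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:nec}. \end{proof}

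The proof arranges $j+k$ idle routes in a cascade. Its output at equilibrium is one if exactly the first $j$ routes are open, and zero otherwise. If the forecast is an average of equilibrium responses, its value for this output is a probability, and so is nonnegative. These inequalities, over all $j$ and $k$, are Hausdorff's moment conditions. They force the rescaled horizon to be a mixture of exponentials.

\subsection{Main result}

Given rules $(N_m)$, call $\bar z$ a \emph{limit rest point} if it is the limit of rest points of $N_m$ along a subsequence.

\begin{theorem}\label{thm:main}
Let $N_m\to\infty$ in probability. The following are equivalent.
\begin{itemize}
\item[(a)] $\Delta(N_m)\to0$.
\item[(b)] In every SCG, every limit rest point is hull stationary.
\item[(c)] In every SCG, every regular limit rest point is Clarke stationary.
\item[(d)] In every affine tolling problem, every regular limit rest point is Clarke stationary.
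\end{itemize}
\end{theorem}
\begin{proof}
Assume (a), and let rest points $z_m$ tend to $\bar z$ along a subsequence. The vectors $G_{N_m}(z_m)$ are bounded, so they have a limit point $g$. The normal cone has a closed graph, hence $-g\in\gN_\gZ(\bar z)$. Theorem~\ref{thm:suff} puts $g$ in $\gD(\bar z)$, and in $\partial l^*(\bar z)$ if $\bar z$ is regular. This proves (b) and (c), and (c) implies (d). If (a) fails, Theorem~\ref{thm:nec} and Lemma~\ref{lm:clarke} refute (b) and (d).
\end{proof}

We call a sequence with these properties \emph{consistent}. Three remarks help to apply the theorem.

\begin{itemize}
\item By Jensen's inequality, discounting rules satisfy $\PP(N\ge2t)\ge\PP(N\ge t)^2$. Hence $3\Delta(N)\ge\PP(N\ge t)^2-\PP(N\ge2t)$ for every rule. Minimizing the cost on day $T$ is therefore inconsistent, and so is minimizing the average cost over the first $T$ days.
\item A geometric horizon with mean $T$, capped at $\lceil(T+1)\log T\rceil$, has $\Delta(N)+\PP(N=0)=O(1/T)$. Its gradient needs one backward pass along the unrolled trajectory, as in SilMD. Only the weights on the days change.
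\item No rule allows regularity to be dropped from (c). Take two separate two-route OD pairs, with shares $y_1,y_2$ on their first routes. Let the cost differences be $y_1-z$ and $y_2+z$, and let $l=y_1-y_2$. Near zero, $l^*(z)=\max\{z,0\}-\max\{-z,0\}=z$. Yet $H=0$ at $z=0$, so this point is a rest point of every rule. This is a standard artifact of nonsmooth differentiation \citep{bp}. The traps of Theorems~\ref{thm:trap} and~\ref{thm:nec} are different, since they occur at regular points.
\end{itemize}

\section{A Discounted Single-Loop Algorithm}\label{sec:alg}

A geometric horizon is memoryless, so the anticipated gradient can be accumulated recursively. In Algorithm~\ref{alg}, the leader discounts the future by $\beta$, and the simulated travelers discount past costs by the same factor. An iteration needs a constant number of products with $\Lambda$, $\Lambda^\T$, $U^\T$ and $B^\T$. Its cost and memory do not depend on $\beta$.

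\begin{algorithm}[ht]
\caption{Discounted single-loop algorithm.}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $z^0\in\gZ$, $\beta\in(0,1)$, $\rho>0$. Set $\theta^0=v^0=0$.
\For{$i=0,1,\dots$}
\State Evaluate $H$ at $p(\theta^i)$, and $u$, $U$, $B$, $\nabla l$ at $(x(p(\theta^i)),z^i)$.
\State $\theta^{i+1}=\beta(\theta^i+ru)$ and $v^{i+1}=\beta\big(v^i+rH(\nabla_xl-U^\T v^i)\big)$.
\State $z^{i+1}=\operatorname{proj}_\gZ\big(z^i-\rho(\nabla_zl-B^\T v^i)\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\tau=r\beta/(1-\beta)$. Denote by $l_\beta(z)$ the leader's cost at the logit equilibrium, that is, at the solution of $\theta=\tau u(x(p(\theta));z)$.

\begin{theorem}\label{thm:alg}
The function $l_\beta$ is well defined and twice continuously differentiable. For each $\beta$ and $z^0$, and all sufficiently small $\rho$, Algorithm~\ref{alg} satisfies $\sum_i\|z^{i+1}-z^i\|^2<\infty$, and every limit point of $(z^i)$ is stationary for $l_\beta$ on $\gZ$. As $\beta\to1$, every limit of such points is hull stationary for the SCG, and is Clarke stationary if it is regular.
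\end{theorem}
\begin{proof} See Appendix~\ref{app:alg}. \end{proof}

\section{Conclusions}\label{sec:conc}

Limited anticipation can replace equilibrium sensitivity analysis in all SCGs exactly when the leader's weights approach a mixture of geometric discounting. A fixed horizon fails this test, and the failure already occurs with two tolls and affine costs. Changing the weights removes it at little computational cost.

Our results concern first-order rest points, which are what gradient methods compute. They say nothing about global optimality. The trap in Theorem~\ref{thm:trap} is proved for steps that are small in a way that depends on $T$, and larger or noisy steps may cross it. The constant in Theorem~\ref{thm:suff} and the step-size threshold in Theorem~\ref{thm:alg} depend on the instance, and we have not bounded them polynomially. How often the traps occur on real networks is an empirical question that remains open.

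\appendix
\numberwithin{equation}{section}

\section{Proofs in Section~\ref{sec:form}}\label{app:form}

\subsection{Proof of Lemma~\ref{lm:select}}

Let $p\in\gE$ and $p'\in\gP$ have the same link flow, and let $f,f'$ be their route flows. Since link flows and demands agree,
\[
\sum_k(f'_k-f_k)\log\big(p_k(\theta)/p_k^0\big)=0\qquad\text{for every }\theta.
\]
Let $p(\theta)\to p$. Terms with $f_k>0$ converge, and any term with $f_k=0<f_k'$ tends to $-\infty$. So there is no term of the second kind, and $\supp p'\subseteq\supp p$. In the limit the identity gives
\[
\sum_kf'_k\log(p'_k/p^0_k)=\sum_kf_k\log(p_k/p^0_k)+\sum_kf_k'\log(p_k'/p_k).
\]
The last sum is positive unless $p'=p$. Thus $p$ is the unique minimizer of the left side among strategies with its link flow, and $\gE$ contains at most one WE.

For each $\tau>0$, Brouwer's theorem gives a solution of $\theta=\tau u(x(p(\theta));z)$. It satisfies
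\begin{equation}\label{eq:logit}
p_k(\theta)\le C\exp\big(-\tau(c_k-\min\nolimits_{k'\in\gK_w}c_{k'})\big),\qquad k\in\gK_w.
\end{equation}
Hence any limit point of $p(\theta)$ as $\tau\to\infty$ is a WE in $\gE$. Finally, $p^*$ has a closed graph and takes values in a compact set, so it is continuous. \qed

\subsection{Proof of Lemma~\ref{lm:clarke}}

Write $\bar x=x^*(\bar z)$, $\gV_+=\gV_{\gK^+}$ and $J_+=J_{\gK^+}$. Let $\gK^+\subseteq S\subseteq\gK^=$. By the implicit function theorem, the conditions $x\in\bar x+\gV_S$ and $u(x;z)\perp\gV_S$ define a locally unique smooth map $x_S(z)$. It has $x_S(\bar z)=\bar x$ and derivative $-J_SB$.

For $z$ near $\bar z$, continuity places $S=\supp p^*(z)$ between $\gK^+$ and $\gK^=$, and then $x^*(z)=x_S(z)$. So $l^*$ is a continuous selection of finitely many smooth functions whose gradients at $\bar z$ are the $g_S$. The Clarke subdifferential of such a selection lies in the convex hull of these gradients \citep[Proposition 4.3.1]{scholtes}. This proves the first claim.

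Now let $\bar z$ be regular and $S=\gK^+\cup\gB'$, with $\gB'\subseteq\gB$. The matrix $(I-UJ_+)^\T$ vanishes on $\gV_+$. By Definition~\ref{def:reg}(ii), the $v_b$ are therefore independent modulo $\gV_+$. For a direction $\delta z$, put $\bar v=\sum_{b\in\gB'}v_b$ and $\delta x=\bar v-J_+(U\bar v+B\delta z)\in\gV_S$. Then
\[
U\delta x+B\delta z=(I-UJ_+)(U\bar v+B\delta z)\perp\gV_+.
\]
By (ii), we can choose $\delta z$ so that this vector has inner product $0$ with $v_b$ for $b\in\gB'$, and $1$ for $b\in\gB\setminus\gB'$. Then $\delta x$ is the derivative of $x_S$ in direction $\delta z$.

Consider $z$ in a small neighborhood of $\bar z+t\,\delta z$, for small $t>0$. Modulo $\gV_+$, the vector $x_S(z)-\bar x$ has positive coefficients on the $v_b$ with $b\in\gB'$. Since $p^*(\bar z)$ is positive on $\gK^+$, the flow $x_S(z)$ is induced by a strategy supported on $S$. Routes in $\gB\setminus\gB'$ have positive excess cost. By (i), all idle routes have nonnegative excess cost. Routes outside $\gK^=$ remain more expensive. Hence $x^*=x_S$ on open sets that accumulate at $\bar z$, and $g_S\in\partial l^*(\bar z)$. \qed

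\section{Proofs in Section~\ref{sec:trap}}\label{app:trap}

\subsection{A family of tolling problems}\label{app:family}

Consider OD pairs with unit demand and two routes each. Let $y_i$ be the share on the first route of pair $i$.

\begin{lemma}\label{lm:realize}
Let $M$ be symmetric and strictly diagonally dominant with positive diagonal, and let $a,a'$ be any vectors. There is a network with separable affine travel times, with nonnegative coefficients, in which the time differences between first and second routes are $My+a'$ and the total travel time is $y^\T My+\langle a,y\rangle+\mathrm{const}$.
\end{lemma}
\begin{proof}
For $i<j$ with $M_{ij}\ne0$, create a link of slope $|M_{ij}|$. Put it on the first route of $i$. Put it also on the first route of $j$ if $M_{ij}>0$, and on the second route of $j$ otherwise. Give each route of pair $i$ a private link of slope $(M_{ii}-\sum_{j\ne i}|M_{ij}|)/2>0$. Join the links of each route by connectors with zero travel time. This gives the required terms $My$ and $y^\T My$.

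The derivative of the total time in $y_i$, minus the $i$th time difference, is a signed sum of slopes times flows. It does not involve free-flow times. We can shift it by any amount by loading one of the two private links of pair $i$ with an OD pair that has that link as its only route. The free-flow times of the same two links then shift the time difference by any amount.
\end{proof}

Given such an $n\times n$ matrix $M$ and vectors $a,b\in\R^n$, define the problem $\Gamma(M,a,b)$ as follows. There are $n$ main pairs with shares $y$, and $n$ auxiliary pairs with shares $y'$. Toll $z_i\in[0,2]$ is charged on a zero-time link shared by the first routes of main pair $i$ and auxiliary pair $i$. Let $\bar z=\one$. By Lemma~\ref{lm:realize}, we can make the cost differences equal to
\[
My+z-\bar z\qquad\text{and}\qquad y'-\tfrac12\one+z-\bar z,
\]
and the total time equal to $y^\T My+\langle a,y\rangle+\|y'-\frac12\one\|^2-\langle b,y'\rangle+\mathrm{const}$. Since $M\succ0$, Assumption~\ref{ass} holds for small $r$. Route flows at equilibrium are unique.

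At $\bar z$, the WE is $y=0$, $y'=\frac12\one$. The idle routes are the first routes of the main pairs, and their excess costs at $y=0$ are $z_i-\bar z_i$. So $\bar z$ is regular, and
\begin{equation}\label{eq:hull}
\gD(\bar z)=\conv\{b-M_S^{-1}a:S\subseteq\{1,\dots,n\}\}.
\end{equation}
Whenever $y=M^{-1}(\bar z-z)$ is positive and small, the WE is $(y,y')$ with $y'=\frac12\one+My$. We use this $y$ as a coordinate for $z$. The Jacobian of ILD at the WE has the diagonal blocks
\[
\Phi=I-r\diag\big(y_i(1-y_i)\big)M,\qquad\Phi'=I-r\diag\big(y_i'(1-y_i')\big).
\]
They are self-adjoint for the inner products defined by $M$ and $I$, respectively. Their eigenvalues lie in $[0,1)$ by the first claim of Lemma~\ref{lm:tv}, which also gives $r\le4$. The response after $t$ days is $\delta y=-(I-\Phi^t)M^{-1}\delta z$, and this matrix is symmetric. Therefore
\begin{equation}\label{eq:Gbin}
\begin{split}
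G_N(z)&=-(I-\E\Phi^N)(M^{-1}a+2y)+(I-\E\Phi'^N)(b-2My)\\
&=b-(I-\E\Phi^N)M^{-1}a+O\big(\|y\|+\E(1-r/8)^N\big).
\end{split}
\end{equation}
A move of $z$ along $-G_N$ is a move of $y$ along $M^{-1}G_N$.

\subsection{Proof of Theorem~\ref{thm:trap}}

Let $\kappa\in(0,0.1]$ be a sufficiently small absolute constant. All $O(\cdot)$ terms below have absolute constants. With $e_1=(1,0)$, take $\Gamma(M,a,b)$ with
\[
M=\begin{pmatrix}1&-\kappa\\-\kappa&1\end{pmatrix},\qquad a=Me_1,\qquad b=e_1-\gamma,\qquad\gamma=e^{-2}\,(1,\tfrac32\kappa).
\]
Let $\gZ_0$ be the set of tolls with $y\in[\kappa^3,2\kappa^3]^2$.

\medskip\noindent\textbf{Nonstationarity.} By \eqref{eq:hull}, $\gD(\bar z)+\gamma$ is the convex hull of $(1,0)$, $(0,0)$ and $(1,\kappa)$. Every $g\in\gD(\bar z)$ thus satisfies $\langle g,(-\kappa,1)\rangle\le-\kappa e^{-2}/2$. Part (i) follows from Lemma~\ref{lm:clarke} and upper semicontinuity of $\partial l^*$.

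\medskip\noindent\textbf{The anticipated gradient.} We work in the region $\mathcal R=\{1/(rT)\le y_1,y_2\le3\kappa^3\}$. Put $s_j=rTy_j$, $\alpha_j=ry_j(1-y_j)$ and $\xi(t)=\Phi^te_1$. Then
\[
\xi_1(t+1)=(1-\alpha_1)\xi_1(t)+\alpha_1\kappa\xi_2(t),\qquad\xi_2(t+1)=(1-\alpha_2)\xi_2(t)+\alpha_2\kappa\xi_1(t).
\]
By induction, $0\le\xi_1\le1$ and $0\le\xi_2\le\kappa$. Hence $0\le\xi_1(t)-(1-\alpha_1)^t\le\kappa^2$, and
\[
\xi_2(T)=\kappa\sum_{t<T}\alpha_2(1-\alpha_2)^{T-1-t}(1-\alpha_1)^t+O(\kappa^3).
\]
Define $\psi(s)=\int_0^1s_2e^{-s_2(1-t)}e^{-s_1t}\,dt$ and $s_j'=-T\log(1-\alpha_j)=s_j(1+O(\kappa^3))$. Splitting the integral into $T$ equal intervals shows that the last sum is $\psi(s')+O(\alpha_1)$. Since $|s_j\,\partial\psi/\partial s_j|\le2$, it is also $\psi(s)+O(\kappa^3)$. Likewise $(1-\alpha_1)^T=e^{-s_1}+O(\kappa^3)$.

Take $T$ so large that $(1-r/8)^T\le\kappa^3$ and $rT\kappa^3>42$. Then \eqref{eq:Gbin} gives $G_T=\xi(T)-\gamma+O(\kappa^3)$ on $\mathcal R$.

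\medskip\noindent\textbf{Tracking.} Fix such a $T$. On the compact set $\mathcal R$, the matrices $\Phi$ and $\Phi'$ are uniform strict contractions in the norms above. So $h^{(T)}(\cdot;z)$ contracts toward the WE by a fixed factor on a neighborhood of fixed size. The WE moves by at most $C\bar\rho$ per iteration, where $C$ may depend on $T$. By induction, $p^i$ stays within $C\bar\rho$ of the WE at $z^i$ as long as the iterates remain in $\mathcal R$.

Choose $\bar\rho$ so small that the gradient in \eqref{eq:silmd} is within $\kappa^3$ of $G_T(z^i)$, and each $s_j$ changes by less than $0.01$ per iteration. The projection is then inactive. The coordinate $y$ changes by $\rho_iw$, where
\[
w_1=e^{-s_1}-e^{-2}+O(\kappa^2),\qquad w_2=\kappa\big[\psi(s)+e^{-s_1}-\tfrac52e^{-2}\big]+O(\kappa^3).
\]

\medskip\noindent\textbf{The trap.} For small $\kappa$, we have $w_1\le-0.005$ if $s_1\ge2.05$, and $w_1>0$ if $s_1\le1.95$. So $s_1$ decreases into $[1.9,2.1]$ and never leaves it. This first phase uses steps of total size $O(\kappa^3)$. During it, $y_2$ changes by $O(\kappa^4)$ and stays in $[\kappa^3/2,5\kappa^3/2]$.

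Now let $s_1\in[1.9,2.1]$. If $s_2\ge20$, then
\[
\psi(s)+e^{-s_1}\le\Big(\frac{s_2}{s_2-s_1}+1\Big)e^{-s_1}\le\Big(\frac{20}{17.9}+1\Big)e^{-1.9}<2.4\,e^{-2}.
\]
If $s_2\in[1.9,2.1]$, then $\psi(s)+e^{-s_1}\ge2.9\,e^{-2.1}>2.6\,e^{-2}$. So $w_2\le-0.01\kappa$ in the first case and $w_2>0$ in the second. Hence $s_2$ decreases into $[1.9,21]$ and never leaves it.

The iterates thus remain in $\mathcal R$, which closes the induction. Eventually
\[
\|z^i-\bar z\|=\|My\|\le\frac{1.1\sqrt{2.1^2+21^2}}{rT}<\frac{25}{rT}.\tag*{\qed}
\]

\section{Proofs in Section~\ref{sec:suff}}\label{app:suff}

\subsection{Proof of Lemma~\ref{lm:det}}

The first identity is polynomial, so we may assume $p>0$ and $\tau>0$. Let $U$ be an arbitrary square matrix and $F=\tau\diag(f)$. We compute in two ways the determinant of
\[
\begin{pmatrix}F^{-1}+\Lambda^\T U\Lambda&-\Sigma^\T\\ \Sigma&0\end{pmatrix}.
\]
For $U=0$, it is $D_0=\prod_w(\tau d_w)/\prod_k(\tau f_k)$. The upper left block of the inverse is then $F_0=F-F\Sigma^\T(\Sigma F\Sigma^\T)^{-1}\Sigma F$, and $\Lambda F_0\Lambda^\T=\tau H$. By Sylvester's identity, the determinant for general $U$ is $D_0\det(I+\tau HU)$.

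Expanding instead in the diagonal entries of $F^{-1}$ gives
\[
\sum_{S\subseteq\gK}\ \prod_{k\notin S}(\tau f_k)^{-1}\,\det\begin{pmatrix}\Lambda_S^\T U\Lambda_S&-\Sigma_S^\T\\ \Sigma_S&0\end{pmatrix},
\]
where the subscript selects columns. If $S$ misses an OD pair, the matrix has a zero row. Otherwise, subtract each anchor's row and column from those of the other routes of its pair. The determinant becomes $\det(V_S^\T UV_S)$, which vanishes unless $S$ is independent. Dividing by $D_0$ proves the first identity.

Differentiate that identity in $U$ along an arbitrary direction $U'$. This gives
\[
\det(I+\tau HU)\tr\big(R(\tau)U'\big)=\sum_S\omega_S(\tau)\tr(J_SU'),
\]
and the second identity follows. \qed

\subsection{Proof of Lemma~\ref{lm:tv}}

Let $A=rHU$. A nonzero eigenvalue $\lambda$ of $A$ is an eigenvalue of $rH^{1/2}UH^{1/2}$. Hence $\lambda=rv^*Uv$ for some $v$ in the complexification of $\gV_\gK$ with $\|v\|^2\le\bar H$. We have $\operatorname{Re}\lambda\ge r\mu\|v\|^2$ and $|\lambda|\le rL\|v\|^2$. The condition on $r$ gives $|\lambda|^2\le\operatorname{Re}\lambda$. Therefore $|1-\lambda|^2\le1-(\mu/L)|\lambda|$, and
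\[
|1-\lambda|\le1-2\epsilon|\lambda|,\qquad\epsilon=\mu/(4L).
\]
Let $\lambda_j$ be the nonzero eigenvalues, with multiplicity. Let $\Omega$ be the union of the open discs with centers $\lambda_j$ and radii $\epsilon|\lambda_j|$. For nonzero $\zeta\notin\Omega$, we have $(\zeta I-A)^{-1}rH=-R(-r/\zeta)$. Since $|\omega_S(\tau)|=\omega_S(|\tau|)$, Lemma~\ref{lm:det} yields
\[
\|(\zeta I-A)^{-1}rH\|\le\frac{\det(I+A/|\zeta|)}{\mu\,|\det(I-A/\zeta)|}\le\frac1\mu\prod_j\frac{|\zeta|+|\lambda_j|}{|\zeta-\lambda_j|}\le\frac{(1+2/\epsilon)^{|\gA|}}{\mu}.
\]
In particular, the singularity at $\zeta=0$ is removable. Cauchy's formula gives
\[
(I-A)^trH=\frac1{2\pi\mathrm i}\oint_{\partial\Omega}(1-\zeta)^t(\zeta I-A)^{-1}rH\,d\zeta.
\]
The $j$th circle has length $2\pi\epsilon|\lambda_j|$, and on it $\sum_t|1-\zeta|^t\le1/(\epsilon|\lambda_j|)$. Summing over $t$ and over at most $|\gA|$ circles proves the bound. \qed

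\subsection{Proof of Lemma~\ref{lm:conc}}

Draw an independent set $S$ with probability proportional to $\omega_S(\tau)$. By Lemma~\ref{lm:det}, $\hat G=\E g_S$, with $g_S$ evaluated at $(x(p),z)$. Each $g_S$ depends on $S$ only through $\gV_S$, and is bounded and Lipschitz in $(x,z)$. It therefore suffices to bound the probability that $\gV_S$ is not one of the desired subspaces.

Say that $S$ \emph{spans} $k$ if $\gV_{S\cup\{k\}}=\gV_S$. We claim that
\begin{equation}\label{eq:swap}
\begin{gathered}
\PP(S\text{ does not span }k)\le\frac C{\tau p_k},\qquad\PP(k\in S)\le C(1+\tau)p_k,\\
\PP(k\in S,\ S\text{ does not span }k')\le\frac{Cp_k}{p_{k'}}.
\end{gathered}
\end{equation}
Each bound comes from an injective map into the independent sets. For the first, add $k$, which multiplies the weight by at least $\tau p_k/C$.

For the other two, first suppose that $k$ is the only route of its OD pair in $S$. Replace it by the most used route of that pair. This leaves $V_S$ unchanged and multiplies the weight by at least $1/(|\gK|p_k)$. So this case has probability at most $|\gK|p_k$. If $k$ is not the only such route, remove $k$ for the second bound, and exchange $k$ for $k'$ for the third. The weight is multiplied by at least $1/(C\tau p_k)$ and $p_{k'}/(Cp_k)$, respectively. This proves \eqref{eq:swap}.

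Near $p^*(\bar z)$, the shares of the routes in $\gK^+$ are bounded below. By \eqref{eq:swap}, the set $S$ spans all of $\gK^+$ and lies in $\gK^=$, except with probability at most
\[
C\min\{1,1/\tau\}+C(1+\tau)\sum_{k\notin\gK^=}p_k.
\]
On this event $\gV_S=\gV_{S\cup\gK^+}$, which proves the first assertion.

Now let $\bar z$ be regular. All strategies with link flow $x^*(\bar z)$ vanish outside $\gK^+$. By the error bound for polyhedra \citep{hoffman}, $p$ is within $C\delta$ of one of them, where $\delta=\|x(p)-x^*(\bar z)\|$. Hence $p_b\le C\delta$ for $b\in\gB$.

For $p=p(\theta)$ near $p^*(\bar z)$, the ratios of used shares are bounded, so the projection of $\theta$ on $\gV_{\gK^+}$ is bounded. Let $k$ be idle, with $v_k=\sum_bn_bv_b$ modulo $\gV_{\gK^+}$. The formula for $p(\theta)$ gives $p_k\le C\prod_bp_b^{n_b}$, and this extends to $\gE$ by continuity. If $\sum_bn_b\ge2$, then $p_k\le C\delta p_b$ for every $b$ with $n_b>0$. By \eqref{eq:swap}, the probability that $S$ contains $k$ and fails to span such a $b$ is at most $C\delta$; it is zero if $p_b=0$. If $\sum_bn_b=1$, then any $S$ that contains $k$ and spans $\gK^+$ also spans the corresponding $b$.

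Outside a further event of probability $C\delta$, we thus have $\gV_S=\gV_{\gK^+\cup\gB'}$, where $\gB'$ consists of the routes in $\gB$ spanned by $S$. Lemma~\ref{lm:clarke} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:nec}}\label{app:nec}

Let $X_0$ be a standard exponential variable. Call a variable $X\in[0,\infty]$ \emph{mixed exponential} if it has the law of $X_0Y$ for some independent $Y\in[0,\infty]$. Its distribution function is then continuous on $(0,\infty)$. If $Y<\infty$, then $\lfloor X_0Y\rfloor$ is a discounting rule. Convergence in law is always taken on the compact space $[0,\infty]$.

\subsection{Finding a time scale}

\begin{lemma}\label{lm:scale}
Along a subsequence, there are $T_m\to\infty$ such that $N_m/T_m$ converges in law to a variable $X$ that is not mixed exponential.
\end{lemma}
\begin{proof}
Suppose not. Pass to a subsequence with $\Delta(N_m)\ge2/K$ for an integer $K\ge2$. The quantiles of $N_m$ at the levels $1/K,\dots,(K-1)/K$ tend to infinity. Pass to a subsequence on which all their ratios converge in $[0,\infty]$. Keep one quantile from each class of comparable ones, obtaining scales $T_m^1\ll\dots\ll T_m^J$. We may assume that each $N_m/T_m^j$ converges in law. By supposition, the limit has the form $X_0Y^j$.

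Put $\alpha_j=\PP(Y^j=0)$ and $\alpha_j'=\PP(Y^j<\infty)$, with $\alpha_0'=0$ and $\alpha_{J+1}=1$. Separation of the scales gives $\alpha_j'\le\alpha_{j+1}$. A level whose quantile is comparable to $T^j_m$ lies in $[\alpha_j,\alpha_j']$. So no level lies strictly between $\alpha_j'$ and $\alpha_{j+1}$, and $\alpha_{j+1}-\alpha_j'\le1/K$.

Set $T_m^0=1$ and $T_m^{J+1}=(T_m^J)^2$, and define $Y_m$ as the following mixture. With probability $\alpha_j'-\alpha_j$, for $1\le j\le J$, it is $T_m^j$ times a copy of $Y^j$ conditioned on $(0,\infty)$. With probability $\alpha_{j+1}-\alpha_j'$, for $0\le j\le J$, it is $(T_m^jT_m^{j+1})^{1/2}$. Then $N_m'=\lfloor X_0Y_m\rfloor$ is a discounting rule, and $N_m'/T_m^j$ also converges in law to $X_0Y^j$ for $1\le j\le J$.

Take any sequence $t_m\ge0$. Along a subsequence, one of two cases occurs. In the first, $t_m/T_m^j$ has a limit in $(0,\infty)$ for some $1\le j\le J$. Then $\PP(N_m\le t_m)$ and $\PP(N_m'\le t_m)$ have the same limit. In the second, $t_m$ is asymptotically between two consecutive scales, or below or above all $J$ of them. Then the limit points of both probabilities lie in one interval $[\alpha_j',\alpha_{j+1}]$. Hence $\limsup_m\Delta(N_m)\le1/K$, a contradiction.
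\end{proof}

Fix this subsequence and this $X$. Every law on $\{0,\infty\}$ is mixed exponential, so $\PP(0<X<\infty)>0$.

\subsection{A cascade that detects the violation}

Let $j,k\ge0$, $n=j+k$ and $s\in(0,\infty)^n$. Define functions of $t\ge0$ by $\eta_1=1$ and
\[
\dot\xi_i=s_i(\eta_i-\xi_i),\quad\xi_i(0)=0,\qquad
\eta_{i+1}=\begin{cases}\xi_i,&i\le j,\\ \eta_i-\xi_i,&i>j.\end{cases}
\]
Each $\eta_i$ is an affine function of $\xi_1,\dots,\xi_{i-1}$. So $(\eta_i-\xi_i)_{i\le n}=a^\circ-Q\xi$, for a vector $a^\circ$ and a lower triangular matrix $Q$ with unit diagonal. Also $\eta_{n+1}=\ell(\xi)$ for an affine function $\ell$. The solution is
\[
\xi(t;s)=\big(I-e^{-t\diag(s)Q}\big)Q^{-1}a^\circ,
\]
which extends continuously to $t=\infty$. Put $F(s)=\E\,\xi(X;s)$.

The vector $\xi=Q_S^{-1}a^\circ$ satisfies $\xi_i=\eta_i$ for $i\in S$ and $\xi_i=0$ otherwise. For this vector, each $\eta_{i+1}$ equals $\eta_i$ or $0$. Hence
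\begin{equation}\label{eq:static}
\ell(Q_S^{-1}a^\circ)\in\{0,1\}\qquad\text{for all }S\subseteq\{1,\dots,n\}.
\end{equation}

\begin{lemma}\label{lm:cascade}
There are $j$, $k$ and $s^\circ$ such that $\ell(F(s^\circ))<0$ and $\partial F_i/\partial s_i\ne0$ at $s^\circ$ for all $i$.
\end{lemma}
\begin{proof}
First take $s=\one$. Then $\xi_i=\mathcal T\eta_i$, where $\mathcal Tg(t)=\int_0^te^{-(t-t')}g(t')\,dt'$. We have $\mathcal T^j1(t)=\PP(\Poi(t)\ge j)$, where $\Poi(t)$ is Poisson with mean $t$ and $\Poi(\infty)=\infty$. With $\pi_j=\PP(\Poi(X)\ge j)$, it follows that
\[
\ell(F(\one))=\E\big[(I-\mathcal T)^k\mathcal T^j1(X)\big]=\sum_{i=0}^k(-1)^i\binom ki\pi_{j+i}.
\]
Suppose that these numbers are nonnegative for all $j,k$. Since $\pi_0=1$, Hausdorff's theorem gives a variable $\Theta\in[0,1]$ with $\pi_j=\E\Theta^j$ for all $j$. Let $X'=X_0\Theta/(1-\Theta)$, with $X_0$ independent of $\Theta$. Then $\PP(\Poi(X')\ge j\mid\Theta)=\Theta^j$, so $\Poi(X')$ and $\Poi(X)$ have the same law. For $0<\lambda<1$, we have $\E e^{-\lambda X}=\E(1-\lambda)^{\Poi(X)}$, and likewise for $X'$. So $X$ has the law of $X'$, contrary to Lemma~\ref{lm:scale}. We can therefore fix $j,k$ with $\ell(F(\one))<0$.

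The function $\xi(t;s)$ is holomorphic in $s$ on $\{\operatorname{Re}s_i>0\text{ for all }i\}$. It is locally bounded there, uniformly in $t$. Hence $F$ is real analytic, and it suffices to show that no $\partial F_i/\partial s_i$ vanishes identically.

Let $A_i=\E[\eta_i(X);\,0<X<\infty]$, a function of $s_1,\dots,s_{i-1}$. For $0<t<\infty$, we have $\xi_i(t)\to\eta_i(t)$ as $s_i\to\infty$, and $\xi_i(t)\to0$ as $s_i\to0$. In both cases the convergence is bounded. The values $\xi_i(0)$ and $\xi_i(\infty)$ do not depend on $s$. So the two limits of $F_i$ differ by $A_i$, and $A_{i+1}$ tends to $A_i$ in one of the two limits. Since $A_1>0$, induction shows that no $A_i$ vanishes identically. Thus $F_i$ depends on $s_i$, and a generic $s^\circ$ near $\one$ has the required properties.
\end{proof}

Let $b^\circ=F(s^\circ)$, and let $\sigma_i$ be the sign of $\partial F_i/\partial s_i$ at $s^\circ$. Define
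\[
w(s)=\diag(\sigma)\,Q^{-1}\big(b^\circ-F(s)\big).
\]
The component $w_i$ depends only on $s_1,\dots,s_i$. At $s^\circ$, it vanishes and has a negative derivative in $s_i$. Choose half-widths $\delta_n,\delta_{n-1},\dots,\delta_1$ in this order, each sufficiently small. This gives a box $\mathcal C\subset(0,\infty)^n$ centered at $s^\circ$ such that $\pm w_i<0$ on the face $s_i=s_i^\circ\pm\delta_i$. In other words, $w$ points strictly inward on $\partial\mathcal C$.

\subsection{Realizing the cascade as a tolling problem}

The matrix $Q$ is triangular, whereas Lemma~\ref{lm:realize} needs a symmetric matrix. For $\varepsilon>0$, put
\[
P=\diag(\sigma_i\varepsilon^i),\qquad Q_\varepsilon=Q+P^{-2}(Q-I)^\T P^2,\qquad M=PQ_\varepsilon P^{-1}.
\]
Then $Q_\varepsilon=Q+O(\varepsilon^2)$. The matrix $M$ has unit diagonal, and $M_{ii'}=M_{i'i}=\sigma_i\sigma_{i'}\varepsilon^{i-i'}Q_{ii'}$ for $i>i'$. It is therefore symmetric, and strictly diagonally dominant for small $\varepsilon$. Consider the problem $\Gamma(M,Pa^\circ,Pb^\circ)$ of Appendix~\ref{app:family}, with its regular interior point $\bar z$.

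By \eqref{eq:hull}, $0\in\gD(\bar z)$ holds if and only if $b^\circ\in\conv\{(Q_\varepsilon)_S^{-1}a^\circ:S\subseteq\{1,\dots,n\}\}$. Since $\ell(b^\circ)<0$, equation \eqref{eq:static} rules this out for small $\varepsilon$.

Define $F_\varepsilon$ like $F$, with $Q_\varepsilon$ in place of $Q$. The matrices $e^{-t\diag(s)Q_\varepsilon}$ decay exponentially in $t$, uniformly over $s\in\mathcal C$ and small $\varepsilon$. Hence $F_\varepsilon\to F$ uniformly on $\mathcal C$. Fix $\varepsilon$ so small that, in addition, the field
\[
w^\varepsilon(s)=\diag(\sigma)\,Q_\varepsilon^{-1}\big(b^\circ-F_\varepsilon(s)\big)
\]
points strictly inward on $\partial\mathcal C$. This fixes the tolling problem.

Take any allowed $r$. For $s\in\mathcal C$, let $y=s/(rT_m)$ and $z=\bar z-My$. Then $\Phi=I-\diag(s)M/T_m+O(T_m^{-2})$. It follows that
\[
\sup_{s\in\mathcal C}\ \sup_{t=0,1,\dots}\big\|\Phi^t-e^{-(t/T_m)\diag(s)M}\big\|\to0.
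\]
Indeed, for bounded $t/T_m$ this is the convergence of Euler's method, and both matrices decay exponentially in $t/T_m$ in the norm defined by $M$. Now $N_m/T_m\to X$ in law and $N_m\to\infty$ in probability. So \eqref{eq:Gbin} gives, uniformly on $\mathcal C$,
\[
M^{-1}G_{N_m}(z)\to M^{-1}P\big(b^\circ-F_\varepsilon(s)\big)=\diag(\varepsilon^i)\,w^\varepsilon(s).
\]
Multiplying components by positive numbers preserves the signs on the faces of $\mathcal C$. For large $m$, the field $-G_{N_m}$ therefore points strictly inward on the boundary of $\bar z-M\mathcal C/(rT_m)$. By the Poincar\'e--Miranda theorem, it vanishes somewhere inside. These parallelepipeds shrink to $\bar z$. \qed

\section{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

\noindent\textbf{A fixed decision.} Let $\Psi(\theta)=\sum_wd_w\log\sum_{k\in\gK_w}p_k^0e^{-\langle\Lambda_k,\theta\rangle}$. Then $\nabla\Psi=-x(p(\theta))$ and $\nabla^2\Psi=H$. Fix $z$ and a solution $\hat\theta$ of $\theta=\tau u$, with link flow $\hat x$ and cost $\hat u$. Put
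\[
D(\theta)=\Psi(\theta)-\Psi(\hat\theta)+\langle\hat x,\theta-\hat\theta\rangle.
\]
The update can be written as $\theta^+=\beta(\theta+r(u-\hat u))+(1-\beta)\hat\theta$. Convexity, smoothness and Assumption~\ref{ass} give
\[
D(\theta^+)\le\beta\Big(D(\theta)-r\langle x-\hat x,u-\hat u\rangle+\tfrac12r^2\bar H\|u-\hat u\|^2\Big)\le\beta D(\theta).
\]
Since $\|x-\hat x\|^2\le2\bar HD(\theta)$, the link flows converge to $\hat x$. The recursion then gives $\theta^i\to\hat\theta$ from every start. In particular, $\hat\theta$ is unique.

By Lemma~\ref{lm:tv}, the matrix $\beta(I-rUH)$ and its transpose have spectral radius at most $\beta$. The recursion for $v$ is affine with converging coefficients, so $v^i\to R(\tau)^\T\nabla_xl$. Write $w=(\theta,v)$, and let $\hat w(z)$ be the limit. The Jacobian $A(z)$ of the update of $w$ at $\hat w(z)$ is block triangular, with spectral radius at most $\beta$. By the implicit function theorem, $\hat w$ is $C^1$ and $l_\beta$ is $C^2$, with
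\[
\nabla l_\beta(z)=\hat G(\tau;p(\hat\theta),z).
\]
This is the gradient that the algorithm uses when $w=\hat w(z)$.

\medskip\noindent\textbf{A moving decision.} By compactness, there is $K$ with $\|A(z)^K\|\le1/2$ for all $z\in\gZ$. The norms $\|w\|_z=\sum_{j<K}\|A(z)^jw\|$ are uniformly equivalent and depend continuously on $z$. They satisfy $\|A(z)w\|_z\le(1-3\eta)\|w\|_z$ for some $\eta>0$.

Put $E_i=\|w^i-\hat w(z^i)\|_{z^i}$ and $\delta_i=\|z^{i+1}-z^i\|$. There is $\bar E>0$ such that, for small $\rho$, the condition $E_i\le\bar E$ implies $\delta_i\le C\rho$ and
\[
E_{i+1}\le(1-\eta)E_i+C\delta_i\le\bar E.
\]
For $\rho=0$, the previous step gives $E_i<\bar E$ at some finite $i$. By continuity, the same holds for small $\rho$. From then on, the gradient error is at most $CE_i$. The projection inequality gives
\[
l_\beta(z^{i+1})\le l_\beta(z^i)-\delta_i^2/\rho+CE_i\delta_i+C\delta_i^2.
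\]
Also $E_{i+1}^2\le(1-\eta)E_i^2+C\delta_i^2$. For small $\rho$, the quantity $l_\beta(z^i)+E_i^2$ therefore decreases by at least $\eta E_i^2/2+\delta_i^2/(2\rho)$ per iteration. It is bounded below, so $\sum_i(E_i^2+\delta_i^2)<\infty$. Passing to the limit in the projection step shows that every limit point is stationary for $l_\beta$.

\medskip\noindent\textbf{The limit $\beta\to1$.} Let $z_m\to\bar z$ be stationary for $l_{\beta_m}$, with $\beta_m\to1$. Let $p_m\in\gE$ be the corresponding logit equilibria. By \eqref{eq:logit}, every limit point of $p_m$ is a WE at $\bar z$. Lemma~\ref{lm:select} then gives $p_m\to p^*(\bar z)$. By \eqref{eq:logit} again, $(1+\tau_m)p_{m,k}\to0$ for $k\notin\gK^=$. Lemma~\ref{lm:conc} shows that the distance from $\nabla l_{\beta_m}(z_m)$ to $\gD(\bar z)$ tends to zero, and so does its distance to $\partial l^*(\bar z)$ if $\bar z$ is regular. Since the normal cone has a closed graph, the last claim follows. \qed

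\end{document}
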